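\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\Dyd}{\mathbb D}
\newcommand{\Triads}{\mathfrak D}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
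\newcommand{\Z}{\mathsf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kdet}{K_{\mathrm{det}}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Localized Centered Second-Chaos Operators\\ via Random Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of G.~Zhao's theorem on localized centered second-chaos
operators on $\R^d$.  In this model, two Gaussian factors of frequency $N$ interact
with input and output frequencies of size $O(N)$ through an order-zero amplitude and
a kernel $k\in L^1\cap L^2$.  Suppose that the size envelope of the data is
$O(N^{-\Gamma})$, that the data are H\"older continuous in time with an arbitrarily
small power loss, and that they converge as the Galerkin cutoff is removed.  If
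$\lambda>0$ and
\[
 \Gamma>\frac d2,\qquad s<\lambda+\Gamma-d,\qquad
 \max\{0,d-\Gamma\}<\sigma<\lambda+\Gamma-d,
\]
then the Galerkin operators converge in every finite $L^p(\Omega)$, in the operator
norm between the dyadic models of $C_TL^2\cap L^\infty_TB^\sigma_{2,\infty}$ and
$C_TH^{s-\lambda}\cap L^1_TB^{\sigma-\lambda}_{2,\infty}$.  Under a finite-state
condition on the cutoffs they also converge almost surely.

The proof writes each dyadic block as an absolutely convergent sum of modulated,
frequency-truncated multiplication operators.  Its only Gaussian input is the moment
inequality for a scalar second chaos.  It uses no non-commutative Khintchine
inequality, tensor flattening, Schatten interpolation or decoupling.
\end{abstract}

\medskip
\noindent\textbf{Keywords.} Second Wiener chaos; random multiplication operators;
hypercontractivity; Bernstein inequality; paracontrolled operators; Galerkin
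approximation.

\medskip
\noindent\textbf{MSC 2020.} 60H15, 60H25, 35R60, 42B37.

\section{Introduction}
\label{sec:intro}

Zhao~\cite{Zhao} proved boundedness and cutoff convergence for a class of random
Volterra operators on $\R^d$ whose coefficients lie in the second Wiener chaos.  His
proof regards a dyadic block as a tensor with four legs and estimates it by
non-commutative methods.  We prove the same theorem by estimating a scalar random
field.  The two arguments compare as follows.

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & In \cite{Zhao} & Here\\
\midrule
Gaussian estimate & iterated non-commutative Khintchine & scalar moment inequality\\
Wick squares & Banach-valued decoupling & no separate argument\\
kernel estimates & Schatten norms of four flattenings & Young and Plancherel\\
construction of a block & finite-rank compressions & an explicit series\\
dyadic summation & Sobolev and Besov majorants & one absolutely convergent series\\
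pathwise limit & Borel--Cantelli & dominated convergence\\
\bottomrule
\end{tabular}
\end{center}

Implicit constants may depend on $d$, the time horizon $T$, the fixed cutoffs, the
kernel $k$, the exponents and the constants in the hypotheses.  They are independent
of the scales $N,Q,M$, the Galerkin parameter $\Lambda$ and the time variables.  We
write $\cL$ for bounded operators and $\cK$ for the separable Banach space of compact
operators on $L^2(\R^d)$.  Vector-valued $L^p$ spaces are Bochner spaces, so their
elements are strongly measurable.  The Fourier transform $\cF$ is unitary, and
$\check f=\cF^{-1}f$.

The idea is the following.  A block couples two Gaussian frequencies $\ell,\eta$ of
size $N$, an input frequency $|q|\lesssim Q$ and an output frequency $|n|\lesssim M$
through the factor $k(n-q-\ell-\eta)$.  This factor depends on $q$ and $n$ only
through $n-q$.  So if the amplitude does not depend on $(q,n)$, the block is a
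convolution in frequency, placed between two cutoffs.  In physical space it is
multiplication by a random field $V$.  Only the frequencies $O(Q+M)$ of $V$ matter.
Once the others are discarded, and with the data normalized to size one, $V(x)$ is a
scalar second chaos with variance $O(N^d(Q+M)^d)$.  The integral of the variance over
$x$ obeys the same bound.  This gives the block estimate
\[
 N^{d/2+\eps}(Q+M)^{d/2},
\]
which \cite{Zhao} derives from the four flattenings.  A Fourier series in $(q,n)$
reduces a general amplitude to this case.

The model and the theorem are due to Zhao.  The flattening method is also used in his
periodic paper~\cite{ZhaoT} and in the application~\cite{ZhaoW}.  It belongs to the
theory of random tensor estimates of Deng, Nahmod and Yue~\cite{DNY}; see
\cite{BLNvH,Kaneshiro} for proofs of such estimates by iterated Khintchine
inequalities.  The tools we use instead are classical.  Bounding a random Toeplitz
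matrix by its symbol is the starting point of Meckes~\cite{Meckes}.  Estimating a Wick
product by combining scalar moments, Fubini's theorem and Bernstein's inequality is
standard in stochastic PDE~\cite{DPD,MWX}.  Inequality~\eqref{eq:bernstein} below is
an elementary operator-norm case of the Kato--Seiler--Simon
bound~\cite[Chapter~4]{Simon}.  Separation of variables by Fourier series goes back to
Coifman and Meyer~\cite{CM} and is already used in \cite[Lemma~2.10]{Zhao}.  We also
keep from \cite{Zhao} the use of Kolmogorov's criterion in time and the counting of
cutoff states.  Our contribution is the observation that, after the separation of
variables, the scalar argument gives the whole block estimate, for arbitrary
covariances and every $k\in L^1\cap L^2$.

The argument depends on the convolution structure of the kernel.  It does not reprove
the inequality for arbitrary four-linear forms in \cite[Theorem~2.4]{Zhao}.  That
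inequality is a tool for the main theorem there, and we do not need it.

\subsection{Main theorem}

The following is \cite[Theorem~1.1]{Zhao}.  The detailed version,
\cite[Theorem~3.11]{Zhao}, is contained in Theorem~\ref{thm:final} below.

\begin{theorem}[Main theorem, short form]
\label{thm:intro}
Consider the model of Section~\ref{sec:setup}, with independent Gaussian factors or
with Wick-centered factors from one Gaussian family.  Assume the time regularity
\textup{(A1)} and the cutoff convergence \textup{(A2)} of Assumption~\ref{ass}.
Suppose that $\cG(N)\lesssim N^{-\Gamma}$, $\lambda>0$, and
\begin{equation}\label{eq:window}
 \Gamma>\frac d2,\qquad s<\lambda+\Gamma-d,\qquad
 \max\{0,d-\Gamma\}<\sigma<\lambda+\Gamma-d.
\end{equation}
Then the Galerkin operators
\[
 \cB^\circ_\Lambda:\X_T^\sigma\longrightarrow
 C_TH^{s-\lambda}\cap L^1_TB^{\sigma-\lambda}_{2,\infty},
\]
with the dyadic norms \eqref{eq:X} and \eqref{eq:Y}, are uniformly bounded and
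convergent in $L^p(\Omega)$ operator norm for every finite $p$.  If the finite-state
condition \textup{(A3)} also holds, then almost surely the whole sequence converges in
operator norm.
\end{theorem}

\subsection{Organization of the proof}

Section~\ref{sec:setup} recalls the model.  Section~\ref{sec:multiplier} proves the
bound for one block at a fixed time, which is the main step.
Section~\ref{sec:global} takes the supremum in time and sums the blocks.  Apart from
basic real and functional analysis, the only result we quote is the scalar moment
inequality stated before~\eqref{eq:hyper}.

\subsection{The model}
\label{sec:setup}

\subsubsection{Scales and cutoffs}

Let $\Dyd=\{1,2,4,\dots\}$.  Given $0<c_{\rm ap}<1\le C_{\rm out}$, the admissible
triples are
\[
 \Triads=\{(N,Q,M)\in\Dyd^3:\ Q\le c_{\rm ap}N,\ M\le C_{\rm out}N\}.
\]
We use only that $Q+M\lesssim N$ on $\Triads$.  For each $N$ there are then
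$O((1+\log N)^2)$ admissible pairs $(Q,M)$, so
\begin{equation}\label{eq:count}
 \sum_{(N,Q,M)\in\Triads}N^{-\eps}<\infty\qquad\text{for every }\eps>0.
\end{equation}

Let $\rho,\chi_{\rm in},\chi_{\rm out}\in C_c^\infty(\R^d)$ be supported in
$\{|\xi|\le R_0\}$, with $\rho(\xi)=0$ for $|\xi|<r_0$, where $r_0>0$.  Write
$\rho_N=\rho(\cdot/N)$, $\chi_Q=\chi_{\rm in}(\cdot/Q)$ and
$\chi_M=\chi_{\rm out}(\cdot/M)$.  Using other compactly supported profiles at scale
one, or adding finitely many triples, affects only constants.  The incidence kernel is
a fixed function $k\in L^1(\R^d)\cap L^2(\R^d)$.

For $\Lambda\in\Dyd$ and $j=1,2$, the Galerkin multiplier $c^{(j)}_\Lambda$ is smooth,
has modulus at most one, equals one on $\{|\xi|\le\Lambda\}$ and vanishes on
$\{|\xi|\ge2\Lambda\}$.  We put $c^{(j)}_\infty=1$.  From now on $\Lambda$ ranges over
$\Dyd\cup\{\infty\}$.

\subsubsection{Amplitudes}

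Let $\Delta_T=\{(t,\tau):0\le\tau\le t\le T\}$.  For each $\Lambda$, each
$i=(N,Q,M)\in\Triads$ and each $u\in\Delta_T$, we are given an amplitude
$m_{\Lambda,i,u}(\ell,\eta,q,n)$.  It is smooth near the support of
$\rho_N(\ell)\rho_N(\eta)\chi_Q(q)\chi_M(n)$.  The symbol of the block is
\begin{equation}\label{eq:b}
 b_{\Lambda,i,u}=(\rho_Nc^{(1)}_\Lambda)(\ell)\,(\rho_Nc^{(2)}_\Lambda)(\eta)\,
 \chi_Q(q)\,\chi_M(n)\,m_{\Lambda,i,u}(\ell,\eta,q,n).
\end{equation}
It is supported in
\[
 \Sigma_i=\{|\ell|\le R_0N,\ |\eta|\le R_0N,\ |q|\le R_0Q,\ |n|\le R_0M\}.
\]
We measure symbols and amplitudes by
\begin{equation}\label{eq:symbol-norm}
 \norm{b}_{Q,M}=\max_{|\gamma|+|\gamma'|\le2d+1}
 Q^{|\gamma|}M^{|\gamma'|}\sup|\partial_q^\gamma\partial_n^{\gamma'}b|.
\end{equation}
For an amplitude, the supremum is over the support just mentioned.  This norm is
dominated by the one in \cite[(1.2)]{Zhao}, which controls $K>4d$ derivatives in all
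four variables.  By the Leibniz rule, the map $m\mapsto b$ in \eqref{eq:b} is bounded
for $\norm{\cdot}_{Q,M}$, uniformly in $\Lambda$ and $i$.

\subsubsection{Gaussian factors and centered blocks}

Let $\cH_1,\cH_2$ be real separable Hilbert spaces carrying isonormal processes
$W_1,W_2$.  There are two cases.  If $W_1$ and $W_2$ are independent, define $I$ on
$\cH_1\otimes\cH_2$ by $I(e\otimes e')=W_1(e)W_2(e')$.  If $\cH_1=\cH_2$ and
$W_1=W_2=W$, let $I=I_2\circ\Sym$, that is,
\[
 I(e\otimes e')=W(e)W(e')-\E[W(e)W(e')].
\]
In both cases $I(h)$ belongs to the second Wiener chaos and
$\norm{I(h)}_{L^2}\le\sqrt2\norm h$.  Nelson's inequality states that
$\norm{Y}_{L^p}\le(p-1)\norm{Y}_{L^2}$ for every real variable $Y$ in the second chaos
and $2\le p<\infty$; see \cite[Theorem~5.10]{Janson}.  We complexify all spaces and
extend real operators linearly, which preserves their Hilbert space norms.  Separating
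real and imaginary parts gives
\begin{equation}\label{eq:hyper}
 \norm{I(h)}_{L^p(\Omega)}\le2(p-1)\norm{h}_{\cH_1\otimes\cH_2},\qquad2\le p<\infty.
\end{equation}
Nothing else about the noise will be used, so the two cases are treated together.

The covariances are encoded by bounded synthesis maps
$S_{j,\Lambda,N,t}:L^2(\R^d)\to\cH_j$, $0\le t\le T$.  Their sizes are controlled by
envelopes $\cA_j(N)>0$, as specified in Assumption~\ref{ass}.  Given a deterministic
factor $\Kdet(N)>0$, put $\cG(N)=\Kdet(N)\cA_1(N)\cA_2(N)$ and
\begin{equation}\label{eq:J}
 J_{\Lambda,N,u}=\Kdet(N)\,I\circ(S_{1,\Lambda,N,\tau}\otimes S_{2,\Lambda,N,t})
 :L^2(\R^{2d})\to L^p(\Omega),\qquad u=(t,\tau).
\end{equation}

For a bounded Borel function $b$ supported in $\Sigma_i$ and $f,g\in L^2(\R^d)$, set
\[
 h_{b;f,g}(\ell,\eta)=\iint b(\ell,\eta,q,n)\,k(n-q-\ell-\eta)\,
 f(q)\overline{g(n)}\dd q\dd n.
\]
Young's inequality at fixed $(\ell,\eta)$ gives
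\begin{equation}\label{eq:crude}
 \norm{h_{b;f,g}}_{L^2(\R^{2d})}\lesssim N^d\,\sup|b|\,\norm f_2\norm g_2.
\end{equation}
Let $J:L^2(\R^{2d})\to L^p(\Omega)$ be bounded and linear.  We say that
$Z\in L^p(\Omega;\cK)$ \emph{represents} $(J,b)$ if, for all $f,g\in L^2(\R^d)$,
\begin{equation}\label{eq:represent}
 \ip{Zf}{g}=J(h_{b;f,g})\qquad\text{almost surely}.
\end{equation}
Testing on a countable dense set shows that there is at most one such $Z$, up to null
sets.

The centered block $B^\circ_{\Lambda,i}(u)$ is the operator that represents
$(J_{\Lambda,N,u},b_{\Lambda,i,u})$; its existence is proved in
Theorem~\ref{thm:fixed}.  This agrees with \cite[(1.7)--(1.9)]{Zhao}, because the
covariance pullback of a kernel $h$ used there is the tensor $(S_1\otimes S_2)h$.  When
all the data are real, \eqref{eq:represent} shows that the block preserves real
functions.

\section{Random multipliers and the fixed-time bound}
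\label{sec:multiplier}

In this section we fix $i=(N,Q,M)$, an exponent $2\le p<\infty$, and a bounded linear
map $J:L^2(\R^{2d})\to L^p(\Omega)$.  Constants do not depend on $J$ or on the symbols.

\subsection{Symbols that are constant in the input and output frequencies}

\begin{proposition}[Multiplier bound]
\label{prop:multiplier}
Let $a(\ell,\eta)$ be a bounded Borel function supported in
$\{|\ell|,|\eta|\le R_0N\}$, and let $b=a(\ell,\eta)\one_{\Sigma_i}$.  Then $(J,b)$ is
represented by an operator $Z$ with
\[
 \norm{Z}_{L^p(\Omega;\cK)}\lesssim\norm J\,\sup|a|\;N^{d/2}(Q+M)^{d/2}Q^{d/p}.
\]
\end{proposition}

\begin{proof}
We may assume $\sup|a|\le1$.  Let $D=\{\xi\in\R^d:|\xi|\le R_0(Q+M)\}$ and define
\begin{equation}\label{eq:V}
 v_x(\ell,\eta)=a(\ell,\eta)\int_De^{\mathrm ix\cdot\xi}k(\xi-\ell-\eta)\dd\xi,
 \qquad V(x)=J(v_x),\qquad x\in\R^d.
\end{equation}
Since $D$ is bounded and $k\in L^1$, the map $x\mapsto v_x$ is continuous into
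$L^2(\R^{2d})$.

\emph{Step 1: the size of $V$.}
We apply Young's inequality in $\eta$ for the first of the following bounds, and
Plancherel's theorem in $x$ for the second:
\begin{align*}
 \norm{v_x}_2^2
 &\le\int_{|\ell|\le R_0N}\int_{\R^d}
 \Bigl(\int_D|k(\xi-\ell-\eta)|\dd\xi\Bigr)^2\dd\eta\dd\ell
 \lesssim N^d|D|\,\norm k_1^2,\\
 \int_{\R^d}\norm{v_x}_2^2\dd x
 &\le(2\pi)^d\int_{|\ell|\le R_0N}\int_{\R^d}
 \int_D|k(\xi-\ell-\eta)|^2\dd\xi\dd\eta\dd\ell
 \lesssim N^d|D|\,\norm k_2^2.
\end{align*}
Writing $\norm{v_x}_2^p=\norm{v_x}_2^{p-2}\norm{v_x}_2^2$, we obtain
$\int\norm{v_x}_2^p\dd x\lesssim(N^d|D|)^{p/2}$.  Thus $V$ belongs to
$L^p(\R^d;L^p(\Omega))=L^p(\Omega;L^p(\R^d))$, and
\begin{equation}\label{eq:V-size}
 \norm{V}_{L^p(\Omega;L^p(\R^d))}\lesssim\norm J\,N^{d/2}(Q+M)^{d/2}.
\end{equation}

\emph{Step 2: multiplication by $V$.}
Let $\Pi_L$ be multiplication by the indicator of $\{|\xi|\le R_0L\}$.  If $f=\Pi_Qf$,
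then $\norm{\check f}_2=\norm f_2$ and
$\norm{\check f}_\infty\lesssim Q^{d/2}\norm f_2$.  By H\"older's inequality, every
$\Phi\in L^p(\R^d)$ therefore satisfies
\begin{equation}\label{eq:bernstein}
 \norm{\Phi\check f}_2
 \le\norm\Phi_p\,\norm{\check f}_2^{1-2/p}\norm{\check f}_\infty^{2/p}
 \lesssim Q^{d/p}\norm\Phi_p\norm f_2.
\end{equation}
So $\Phi\mapsto\Pi_M\cF\,\Phi\,\cF^{-1}\Pi_Q$ is a linear map from $L^p(\R^d)$ to
$\cL(L^2)$ of norm $O(Q^{d/p})$.  Its values are compact: for $\Phi\in L^2\cap L^p$ the
operator has a square-integrable kernel, and such $\Phi$ are dense.  Hence
\[
 Z=\Pi_M\cF\,V\,\cF^{-1}\Pi_Q
\]
belongs to $L^p(\Omega;\cK)$.  By \eqref{eq:V-size} it obeys the required bound.

\emph{Step 3: $Z$ represents $(J,b)$.}
Neither side of \eqref{eq:represent} changes when $f,g$ are replaced by
$\Pi_Qf,\Pi_Mg$, so assume $f=\Pi_Qf$ and $g=\Pi_Mg$.  By Parseval's identity,
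\[
 \int e^{\mathrm ix\cdot\xi}\check f(x)\overline{\check g(x)}\dd x
 =\int f(q)\overline{g(q+\xi)}\dd q,
\]
and this vanishes for $\xi\notin D$.  Fubini's theorem and the substitution $n=q+\xi$
now give
\[
 \int v_x\,\check f(x)\overline{\check g(x)}\dd x
 =a(\ell,\eta)\iint k(n-q-\ell-\eta)f(q)\overline{g(n)}\dd q\dd n=h_{b;f,g}.
\]
The left side is a Bochner integral in $L^2(\R^{2d})$, since $v_x$ is bounded there and
$\check f\,\overline{\check g}\in L^1$.  It therefore commutes with $J$, and almost
surely
\[
 J(h_{b;f,g})=\int V(x)\check f(x)\overline{\check g(x)}\dd x=\ip{Zf}{g}.\qedhere
\]
\end{proof}

\subsection{General order-zero symbols}

\begin{theorem}[Fixed-time bound]
\label{thm:fixed}
For every smooth $b$ supported in $\Sigma_i$, the pair $(J,b)$ is represented by an
operator $\Z(J,b)$.  The map $\Z$ is bilinear, and
\begin{equation}\label{eq:fixed}
 \norm{\Z(J,b)}_{L^p(\Omega;\cK)}
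 \lesssim\norm J\,\norm b_{Q,M}\;N^{d/2}(Q+M)^{d/2}Q^{d/p}.
\end{equation}
\end{theorem}

\begin{proof}
For fixed $(\ell,\eta)$, expand $(y,z)\mapsto b(\ell,\eta,Qy,Mz)$ in a Fourier series
on the cube $[-2R_0,2R_0]^{2d}$.  The function is supported in the interior of this
cube, so we may integrate by parts $2d+1$ times without boundary terms.  With
$\kappa=\pi/(2R_0)$, this gives
\begin{equation}\label{eq:series}
 b=\sum_{\nu=(\nu_1,\nu_2)\in\mathbb Z^{2d}}
 e^{\mathrm i\kappa\nu_2\cdot n/M}\,a_\nu(\ell,\eta)\one_{\Sigma_i}\,
 e^{\mathrm i\kappa\nu_1\cdot q/Q},
 \qquad
 \sup|a_\nu|\lesssim(1+|\nu|)^{-2d-1}\norm b_{Q,M}.
\end{equation}
Each $a_\nu$ is supported in $\{|\ell|,|\eta|\le R_0N\}$.  Let $Z_\nu$ be the operator
given by Proposition~\ref{prop:multiplier} for $a_\nu$.  The $\nu$-th term of
\eqref{eq:series} is then represented by
$e^{\mathrm i\kappa\nu_2\cdot n/M}Z_\nu e^{\mathrm i\kappa\nu_1\cdot q/Q}$, which has
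the same norm as $Z_\nu$.  Since $\sum_\nu\sup|a_\nu|\lesssim\norm b_{Q,M}$, these
operators are absolutely summable in $L^p(\Omega;\cK)$, and their sum satisfies
\eqref{eq:fixed}.  The series \eqref{eq:series} converges uniformly, so by
\eqref{eq:crude} the identity \eqref{eq:represent} passes to the sum.  Bilinearity
follows from uniqueness.
\end{proof}

By uniqueness, $\Z(J,b)$ does not depend on $p$ when $J$ is bounded for several
exponents.

\section{Time regularity, summation, and convergence}
\label{sec:global}

\subsection{The block estimate}

For a function $F$ with values in a normed space, let
$\norm F_{C^\theta}=\norm F_\infty+[F]_\theta$, where $[F]_\theta$ is the H\"older
seminorm in the time variables.  If $P$ is a bounded bilinear map, adding and
subtracting $P(F(u),G(u'))$ shows that
\begin{equation}\label{eq:product}
 \norm{P(F,G)}_{C^\theta}\le\norm P\,\norm F_{C^\theta}\norm G_{C^\theta}.
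\end{equation}
In the following hypotheses, amplitudes carry the norm $\norm\cdot_{Q,M}$ and
synthesis maps carry the operator norm.

\begin{assumption}[Regularity and convergence of the data]
\label{ass}
\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item For every $\eps>0$ there is $\theta\in(0,1]$ such that, uniformly in $\Lambda$
and $i=(N,Q,M)\in\Triads$,
\[
 \norm{m_{\Lambda,i}}_{C^\theta}\lesssim_\eps N^\eps,\qquad
 \norm{S_{j,\Lambda,N}}_{C^\theta}\lesssim_\eps\cA_j(N)N^\eps\quad(j=1,2).
\]
\item For each $i$, we have $m_{\Lambda,i}\to m_{\infty,i}$ and
$S_{j,\Lambda,N}\to S_{j,\infty,N}$ uniformly in time as $\Lambda\to\infty$.
\item (Finite-state condition, needed only for the pathwise statements.)  There is a
constant $L_{\rm cut}$ such that, for each $i$, the map
$\Lambda\mapsto(m_{\Lambda,i},S_{1,\Lambda,N},S_{2,\Lambda,N})$ takes at most
$L_{\rm cut}$ values and equals its value at $\infty$ for large $\Lambda$.
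\end{enumerate}
\end{assumption}

The size bounds (1.4), (1.5) and the increment bounds (3.1)--(3.4) of \cite{Zhao}
imply (A1).  The $C^\theta$ convergence assumed there implies (A2), and (A3) is the
Galerkin-state condition of \cite[Assumption~3.1]{Zhao}.  Thus every model covered in
\cite{Zhao} is covered here.

We include the usual proof of Kolmogorov's criterion for completeness.

\begin{lemma}[Kolmogorov's criterion]
\label{lem:kolmogorov}
Let $\theta\in(0,1]$ and $\theta p>2$.  Every $X\in C^\theta(\Delta_T;L^p(\Omega;\cK))$
has a continuous modification, and this modification satisfies
$\norm X_{L^p(\Omega;C(\Delta_T;\cK))}\lesssim\norm X_{C^\theta}$.
\end{lemma}

\begin{proof}
Divide $\Delta_T$ into $4^j$ triangles by $j$ successive midpoint subdivisions, and let
$X_j$ be the piecewise affine interpolant of $X$ at the vertices.  The norm of
$X_{j+1}-X_j$ is largest at one of the $O(4^j)$ new vertices.  At the midpoint $u$ of
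an edge $[u',u'']$, this difference is $X(u)-\frac12(X(u')+X(u''))$.  Bounding the
$p$-th power of the maximum by the sum of the $p$-th powers gives
\[
 \norm{X_{j+1}-X_j}_{L^p(\Omega;C(\Delta_T;\cK))}
 \lesssim4^{j/p}2^{-j\theta}\norm X_{C^\theta}.
\]
This is summable in $j$, and $X_0$ has norm at most $3\norm X_{C^\theta}$.  The limit
of $X_j$ is a modification of $X$, because $X_j(u)\to X(u)$ in $L^p(\Omega;\cK)$ for
each $u$.
\end{proof}

\begin{theorem}[Dyadic blocks]
\label{thm:block}
Assume \textup{(A1)} and \textup{(A2)}.  Then the blocks have continuous
modifications.  Write $\norm\cdot_C$ for the norm of $C(\Delta_T;\cK)$, and put
\[
 A_i^\eps=\cG(N)N^{d/2+\eps}(Q+M)^{d/2},\qquad i=(N,Q,M).
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For $2\le p<\infty$ and $\eps>0$,
\begin{equation}\label{eq:block}
 \sup_\Lambda\norm{B^\circ_{\Lambda,i}}_{L^p(\Omega;C(\Delta_T;\cK))}\lesssim A_i^\eps.
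\end{equation}
For each $i$, $B^\circ_{\Lambda,i}\to B^\circ_{\infty,i}$ in the same norm.
\item If \textup{(A3)} also holds, there is an event $\Omega_*$ of probability one on
which every block equals $B^\circ_{\infty,i}$ for large $\Lambda$, and on which
\begin{equation}\label{eq:path-block}
 \sup_\Lambda\norm{B^\circ_{\Lambda,i}(\omega)}_C\le C_\eps(\omega)A_i^\eps
 \qquad\text{for all }i\in\Triads\text{ and }\eps>0,
\end{equation}
with $C_\eps(\omega)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\theta$ from (A1) with $\eps/4$ in place of $\eps$.  We have
$[F]_{\theta/2}^2\le2\norm F_\infty[F]_\theta$.  So, after halving $\theta$, we may
assume that the convergence in (A2) holds in $C^\theta$.  We may also increase $p$, so
assume that $\theta p>2$ and $d/p\le\eps/4$.

Omit the indices $i$ and $N$.  From \eqref{eq:b}, \eqref{eq:hyper}, \eqref{eq:J} and
\eqref{eq:product} we get
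\[
 \norm{J_\Lambda}_{C^\theta}\lesssim\cG(N)N^{\eps/2},\qquad
 \norm{b_\Lambda}_{C^\theta}\lesssim N^{\eps/4}.
\]
Apply \eqref{eq:product} to $B^\circ_\Lambda=\Z(J_\Lambda,b_\Lambda)$, using
\eqref{eq:fixed} and $Q^{d/p}\lesssim N^{\eps/4}$.  The norm of $B^\circ_\Lambda$ in
$C^\theta(\Delta_T;L^p(\Omega;\cK))$ is then $O(A_i^\eps)$, and
Lemma~\ref{lem:kolmogorov} gives \eqref{eq:block}.

The Galerkin multipliers equal one on the support of $\rho_N$ once $\Lambda\ge R_0N$.
Hence $b_\Lambda\to b_\infty$ and $J_\Lambda\to J_\infty$ in $C^\theta$.  The same
estimates applied to
\[
 B^\circ_\Lambda-B^\circ_\infty
 =\Z(J_\Lambda-J_\infty,b_\Lambda)+\Z(J_\infty,b_\Lambda-b_\infty)
\]
prove the convergence.

(ii) On the support of $\rho_N$, the Galerkin multipliers vanish for
$2\Lambda\le r_0N$ and equal one for $\Lambda\ge R_0N$.  Only $O(1)$ dyadic values of
$\Lambda$ lie between these thresholds.  By (A3), the pair $(J_\Lambda,b_\Lambda)$
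therefore takes $O(L_{\rm cut})$ values and equals $(J_\infty,b_\infty)$ for large
$\Lambda$.  We choose the same continuous modification whenever two pairs coincide.
Then $B^\circ_\Lambda=B^\circ_\infty$ for large $\Lambda$, and
$\sup_\Lambda\norm{B^\circ_{\Lambda,i}}_C$ is a maximum of $O(L_{\rm cut})$ random
variables.  Define
\[
 C_\eps=\sum_{i\in\Triads}\frac{\sup_\Lambda\norm{B^\circ_{\Lambda,i}}_C}{A_i^\eps}.
\]
By \eqref{eq:block} with $\eps/2$, and by \eqref{eq:count},
\[
 \E C_\eps\lesssim\sum_{i\in\Triads}N^{-\eps/2}<\infty.
\]
Since $C_\eps$ is nonincreasing in $\eps$, we can take
$\Omega_*=\bigcap_{j\ge1}\{C_{1/j}<\infty\}$.
\end{proof}

\subsection{The dyadic series}

As in \cite{Zhao}, the input and output spaces consist of sequences of
$L^2(\R^d)$-valued functions of time, indexed by $\Dyd$.  The input space
$\X_T^\sigma$ has the norm
\begin{equation}\label{eq:X}
 \norm w_{\X_T^\sigma}
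 =\sup_{t\le T}\Bigl(\sum_Q\norm{w_Q(t)}_2^2\Bigr)^{1/2}
 +\sup_QQ^\sigma\norm{w_Q}_{L^\infty_TL^2}.
\end{equation}
The output space $\Y_T$ is the Banach space of sequences with continuous components
and finite norm
\begin{equation}\label{eq:Y}
 \norm y_{\Y_T}
 =\sup_{t\le T}\Bigl(\sum_MM^{2(s-\lambda)}\norm{y_M(t)}_2^2\Bigr)^{1/2}
 +\int_0^T\sup_MM^{\sigma-\lambda}\norm{y_M(t)}_2\dd t,
\end{equation}
where we also require continuity in $t$ for the weighted $\ell^2$ norm.  These are the
dyadic models of $C_TL^2\cap L^\infty_TB^\sigma_{2,\infty}$ and
$C_TH^{s-\lambda}\cap L^1_TB^{\sigma-\lambda}_{2,\infty}$.

For $B\in C(\Delta_T;\cK)$ and $i=(N,Q,M)$, let $(\cV_iB)w$ be the sequence whose
$M$-th component is
\[
 t\longmapsto\int_0^tB(t,\tau)w_Q(\tau)\dd\tau
\]
and whose other components vanish.  This component is continuous because $B$ is
uniformly continuous.  Its supremum norm is at most
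$T\norm B_CQ^{-\sigma}\norm w_{\X_T^\sigma}$.  Thus $\cV_i$ is a bounded linear map
from $C(\Delta_T;\cK)$ to $\cL(\X_T^\sigma,\Y_T)$, with
\begin{equation}\label{eq:volterra}
 \norm{\cV_i}\le T(1+T)M^\beta Q^{-\sigma},\qquad\beta=\max\{s,\sigma\}-\lambda.
\end{equation}
In particular $\cV_iB^\circ_{\Lambda,i}$ is strongly measurable.  The Galerkin operator
of \cite{Zhao} is the series
\begin{equation}\label{eq:assembled}
 \cB^\circ_\Lambda=\sum_{i\in\Triads}\cV_iB^\circ_{\Lambda,i},
 \qquad\cB^\circ=\cB^\circ_\infty.
\end{equation}

\begin{lemma}[Summability]
\label{lem:sum}
If $\cG(N)\lesssim N^{-\Gamma}$ and \eqref{eq:window} holds, then there is $\eps>0$
such that $\sum_{i\in\Triads}\norm{\cV_i}A_i^\eps<\infty$.
\end{lemma}

\begin{proof}
Put $R=Q+M$ and $\mu=\max\{\beta,-\sigma\}$.  The window \eqref{eq:window} gives
$\mu<\Gamma-d$ and $\sigma>0$.  If $M\ge Q$, then $M^\beta Q^{-\sigma}\le M^\beta$.  If
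$M<Q$, then $M^\beta Q^{-\sigma}\le Q^{\max\{\beta,0\}-\sigma}$.  In both cases
$M^\beta Q^{-\sigma}\lesssim R^\mu$.

Choose $\eps>0$ with $2\eps\le\min\{\Gamma-d/2,\ \Gamma-d-\mu\}$.  Then
$\mu+d/2\le\Gamma-d/2-2\eps$, and the right side is nonnegative.  Since
$1\le R\lesssim N$,
\[
 \norm{\cV_i}A_i^\eps\lesssim N^{d/2-\Gamma+\eps}R^{\mu+d/2}
 \lesssim N^{d/2-\Gamma+\eps}N^{\Gamma-d/2-2\eps}=N^{-\eps}.
\]
Now use \eqref{eq:count}.
\end{proof}

\subsection{The final theorem}

\begin{theorem}[Boundedness and convergence of the centered operators]
\label{thm:final}
In either Gaussian case of Section~\ref{sec:setup}, assume \textup{(A1)},
\textup{(A2)} and $\cG(N)\lesssim N^{-\Gamma}$.  Let $\lambda>0$, and let
$\Gamma,s,\sigma$ satisfy \eqref{eq:window}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For every $1\le p<\infty$, the series \eqref{eq:assembled} converges absolutely
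in $L^p(\Omega;\cL(\X_T^\sigma,\Y_T))$.  In this space the operators
$\cB^\circ_\Lambda$ are uniformly bounded and converge to $\cB^\circ$ as
$\Lambda\to\infty$.
\item If \textup{(A3)} also holds, then on the event $\Omega_*$ of
Theorem~\ref{thm:block} all the blocks satisfy \eqref{eq:path-block}, and
\[
 \sup_\Lambda\norm{\cB^\circ_\Lambda(\omega)}_{\X_T^\sigma\to\Y_T}<\infty,\qquad
 \lim_{\Lambda\to\infty}
 \norm{\cB^\circ_\Lambda(\omega)-\cB^\circ(\omega)}_{\X_T^\sigma\to\Y_T}=0.
\]
The event does not depend on $s,\sigma,\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps$ from Lemma~\ref{lem:sum}.  For (i) we may assume $p\ge2$.  By
Theorem~\ref{thm:block}(i), the $i$-th term of \eqref{eq:assembled} has $L^p$ norm
$O(\norm{\cV_i}A_i^\eps)$ uniformly in $\Lambda$, and it converges in $L^p$ as
$\Lambda\to\infty$.  The majorant is summable, so dominated convergence for series
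proves (i).

For (ii), fix $\omega\in\Omega_*$.  By Theorem~\ref{thm:block}(ii), the $i$-th term has
operator norm at most $C_\eps(\omega)\norm{\cV_i}A_i^\eps$ for every $\Lambda$, and it
equals its limit for large $\Lambda$.  Dominated convergence applies again.
\end{proof}

This proves Theorem~\ref{thm:intro}.  The norms \eqref{eq:X} and \eqref{eq:Y} entered
only through \eqref{eq:volterra}.  When $\chi_Q$ and $\chi_M$ are Littlewood--Paley
cutoffs, that bound also holds for the usual Sobolev and Besov norms of functions on
$\R^d$, and hence so does the theorem.

\subsection{The paracontrolled example}

In \cite[Corollary~3.12]{Zhao}, the Wick-centered part of a localized resonant product
$I_\lambda(w\prec\Psi_1)\circ\Psi_2$, restricted to the triples in $\Triads$, is written
in the form \eqref{eq:assembled}.  There $k$ is the Fourier transform of a spatial
cutoff, and the symbol of the Duhamel operator $I_\lambda$ is assumed to give an
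admissible amplitude.  Suppose that (A1) and (A2) hold with
$\Kdet(N)\lesssim N^{-\lambda}$ and $\cA_j(N)\lesssim N^{-\alpha_j}$.  Then
Theorem~\ref{thm:final} applies with $\Gamma=\lambda+\alpha_1+\alpha_2$ whenever
\eqref{eq:window} holds, so that corollary is recovered as well.  For $d=3$ and
$\lambda=\alpha_1=\alpha_2=1$, the range is $0<\sigma<1$ and $s<1$.  As in \cite{Zhao},
nothing is asserted about the covariance contraction or about output scales
$M>C_{\rm out}N$.

\end{document}
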